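# Differential Privacy via Random Hypothesis Classes: The Price of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized sketching minimizes an unperturbed objective over a secret random subspace, and it has been proposed as a source of differential privacy. We ask how accurate a private mechanism can be if it releases the exact minimizer over *any* secret convex set. For smooth, strongly convex linear prediction in dimension $d$, we determine the minimax excess risk up to constants, including its dependence on $\delta\ge e^{-d}$. In $\mathbb R^d$ it never falls below order $1/d$, and under pure privacy it never falls below a constant. With additional dimensions it has order $1/(n\varepsilon)$ for $d\le n\varepsilon$, up to logarithmic factors that we identify, and a random second-order cone outperforms every random affine subspace. The rate of additive noise is reached if and only if $d\gtrsim n\varepsilon$. For mean estimation with $n\varepsilon\ge d^3$, reaching it takes a union of $(n\varepsilon)^{\Theta(\log(1/\delta))}$ convex sets. We also prove lower bounds for kernel ridge regression that hold for every kernel and every label-independent sketch. Section 1 gives the model, Section 2 the lower bounds, and Section 3 the matching mechanisms. Proofs are in Section 5.

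## 1 Methodology and Related Work

### 1.1 Notations

We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the operator norm. The centered ball of radius $t$ in $\mathbb R^d$ is $B_t$, and $\langle f\rangle_t$ is the average of $f$ over its boundary. The Laplacian is $\Delta$, and $\Pi_K$ is the nearest-point map of a set $K$. The variable $\chi_j$ is the norm of a standard Gaussian vector in $\mathbb R^j$.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants. These are universal in the lower bounds. In the upper bounds they may depend on the smoothness $\beta$ of the loss.

### 1.2 Empirical Risk Minimization

A dataset $\mathcal D$ consists of $n$ records $(x_i,y_i)\in B_1\times[-1,1]$. Predictors belong to a Hilbert space $\mathcal H\supseteq\mathbb R^d$. We call the directions orthogonal to $\mathbb R^d$ *spare*. The objective is

$$J(w,\mathcal D)=\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle,y_i)+\frac12|w|^2. \tag{1}$$

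Any other fixed regularization weight reduces to this one by rescaling. For the *linear loss* $\ell(t,y)=-yt$,

$$J(w,\mathcal D)-\min J(\cdot,\mathcal D)=\frac12|w-\theta|^2,\qquad \theta=\frac1n\sum_i y_ix_i, \tag{2}$$

so (1) includes mean estimation.

**Definition 1 (Differential Privacy [DR14]).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-private if $\mathbb P[\mathcal A(\mathcal D)\in S]\le e^\varepsilon\mathbb P[\mathcal A(\mathcal D')\in S]+\delta$ for every measurable $S$ and all $\mathcal D,\mathcal D'$ differing in one record. It is *label-private* if this holds whenever they differ only in one label.

### 1.3 Random Hypothesis Classes

Ma [Ma24] restricts a kernel machine to the affine subspace generated by a Gaussian sketch, and seeks privacy from the randomness of that subspace alone. That paper describes its attempt as unsuccessful and suggests trying other sketches. To find out what any such choice can achieve, we let the feasible set have an arbitrary distribution.

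> **Algorithm 1: Minimization over a Secret Class**
>
> **Data:** $\mathcal D$.
>
> **Parameters:** a public distribution on nonempty closed subsets of $\mathcal H$.
>
> Draw $K$ from this distribution and keep it secret.
>
> **Result:** $\widehat w=\arg\min_{w\in K}J(w,\mathcal D)$.

The set $K$ will be convex or a finite union of convex sets. In a union, ties go to the first piece. The law of $K$ is independent of the data, except in Theorem 5, where it may depend on the covariates. Accuracy is measured by

$$\mathcal E=\sup_{\mathcal D}\ \mathbb E\Big[J(\widehat w,\mathcal D)-\min_{\mathcal H}J(\cdot,\mathcal D)\Big].$$

### 1.4 Related Work

The closest work is [Ma24], which builds on the kernel sketches of [YPW17]. We take from it the idea of a secret feasible set and the use of a random intercept.

Gaussian sketches of a well-conditioned matrix are private [Blo+12; Lev+25]. Hu et al. [Hu+26] prove that a Wishart projection privatizes suitably aligned vector queries but not matrix queries. Cortild and Cartis [CC26] perturb the objective by a random quadratic. Each of these works analyzes a particular distribution. We know of no earlier lower bound that is specific to random feasible sets and covers all of them. Random hypothesis classes also occur in [BNS13], where privacy comes from a subsequent exponential mechanism.

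The unrestricted rate for (1) is known [CMS11; BST14; SU16]. Lemma 7 draws on packing arguments [HT10] and on the use of group privacy in [SU16]. The divergence of a projection, which drives our volume estimates, is the degrees of freedom studied in [MW00]. Our privacy proof adapts the change of variables used for objective perturbation [CMS11; KST12]. Theorem 10 uses the known fact that a randomly scaled and shifted grid has Gaussian rounding error [HG23].

## 2 Utility

### 2.1 Basic Assumptions

**Assumption 2 (Loss).** *Each $\ell(\cdot,y)$ is twice continuously differentiable, with $|\ell'|\le1$ and $0\le\ell''\le\beta$.*

**Assumption 3 (Privacy Parameters).** *We have $0<\varepsilon\le1$ and $0\le\delta\le\min\{\varepsilon^2,10^{-7}\}$.*

The linear and logistic losses satisfy Assumption 2. Throughout, put

$$N=n\varepsilon,\qquad L=\min\{\log(1/\delta),d\},\qquad A=\min\Big\{1,\frac{dL}{N^2}\Big\},$$

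$$\Lambda=\log(e+N/d),\qquad k=\lceil L/\Lambda\rceil.$$

Here $A$ is the optimal rate for unrestricted mechanisms. Our constructions will use about $k$ random linear measurements. Note that $k\le\min\{d,2L\}$.

### 2.2 Main Results

**Theorem 4 (Convex Classes).** *Suppose Assumption 3 holds and Algorithm 1 is $(\varepsilon,\delta)$-private for the linear loss.*

*(i) If $\mathcal H=\mathbb R^d$ and $K$ is convex, then $\mathcal E\gtrsim A+k/d$. If also $\delta=0$, then $\mathcal E\ge1/352$.*

*(ii) If $\mathcal H$ is arbitrary and $K$ is affine, then $\mathcal E\gtrsim A+\sqrt{AL/d}$.*

*(iii) If $\mathcal H$ is arbitrary and $K$ is convex, then $\mathcal E\gtrsim A+\sqrt{Ak/d}$.*

For $\delta\ge e^{-d}$, Theorem 9 attains all three rates for every loss satisfying Assumption 2.

Kernel sketches depend on the covariates, so they need a separate statement. Fix features $\phi_1,\dots,\phi_n$ in the unit ball of a Hilbert space $\mathcal H$, and fix $\lambda>0$. For $y\in[-1,1]^n$, let

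$$Q(w,y)=\frac1n\sum_i(\langle\phi_i,w\rangle-y_i)^2+\lambda|w|^2,\qquad\Sigma=\frac1n\sum_i\phi_i\otimes\phi_i.$$

**Theorem 5 (Every Kernel and Every Sketch).** *Let $\widehat w$ minimize $Q(\cdot,y)$ over a random closed convex set whose law may depend on the features but not on $y$. Suppose $\widehat w$ is $(\varepsilon,\delta)$-label-private. Let $X=\sup_y\mathbb E[Q(\widehat w,y)-\min Q(\cdot,y)]$, and let $X_0$ be the same quantity for the predictor $0$.*

*(i) If $\dim\mathcal H=h<\infty$ and $\Sigma$ has smallest eigenvalue $\lambda_h>0$, then for every finite $\varepsilon$,*

$$X\ge\frac{(1-\delta)\lambda_h^2}{h(\lambda_h+\lambda)}.$$

*(ii) In any dimension, if $0<\varepsilon\le1$ and $\delta\le\varepsilon/6$, then $X\ge\frac{X_0}{60}\min\{1,\frac1{n\varepsilon}\}$.*

This covers Gaussian sketches, SRHT, CountSketch and Nyström sampling, with or without an intercept. The next result measures how much nonconvexity is needed to do better.

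**Theorem 6 (Unions of Convex Sets).** *In the setting of Theorem 4, let $\mathcal H=\mathbb R^d$ and let $K$ be a union of at most $m$ closed convex sets. If $\mathcal E\le(64d)^{-2}$, then*

$$\log(16m)\gtrsim\frac{L\log\big(1/(d^2\mathcal E)\big)}{\log(e+\mathcal E/A)}.$$

*In particular, for every $C_*$ there are $c_*,N_*>0$ such that $\mathcal E\le C_*A$ and $N\ge\max\{d^3,N_*\}$ imply $m\ge N^{c_*L}$.*

### 2.3 Error Analysis

For the linear loss, Algorithm 1 returns $\Pi_K\theta$. Let $M(\theta)$ be the component of this point in $\mathbb R^d$. With $\theta$ uniform on $B_{1/4}$ and independent of $K$, define

$$q(\rho)=\mathbb P[\,|M(\theta)-\theta|\le\rho\,].$$

Privacy bounds this probability from above, and convexity bounds it from below.

#### 2.3.1 Privacy Makes Small Errors Rare

**Lemma 7.** *Suppose Assumption 3 holds and Algorithm 1 is $(\varepsilon,\delta)$-private for the linear loss. For $0<b\le1/4$ and $\rho>0$,*

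$$q(\rho)\le20e^{2Nb+24db^2}\Big[(1+b^2/\rho^2)^{-d/2}+\delta/\varepsilon\Big]. \tag{3}$$

*Consequently, with $\rho_0=e^{-8}\sqrt A/128$ and $L'=\min\{\log(1/\delta),16d\}\ge\max\{L,16\}$,*

$$q(\rho_0)\le\tfrac14e^{-L'/16},\qquad\mathcal E\ge\tfrac38\rho_0^2. \tag{4}$$

#### 2.3.2 Convexity Makes Small Errors Frequent

For convex $K$, the function $f(\theta)=\frac12\operatorname{dist}(\theta,K)^2$ on $\mathbb R^d$ is convex. Its gradient is $\theta-M(\theta)$, which is 1-Lipschitz.

**Lemma 8.** *Let $f:\mathbb R^d\to[0,\infty)$ be convex with 1-Lipschitz gradient. For $T\ge1$, set*

$$u(\theta)=\min_p\{Tf(p)+\tfrac12|\theta-p|^2\}.$$

*Suppose $\langle u\rangle_1\le V$, where $0<V\le1/64$. Let $\nu$ be the fraction of $B_{1/4}$ on which $|\nabla f|\le\sqrt{8V}/T$. Then*

$$\nu\ge\tfrac12\max\{(1+T)^{-88dV},\ 1-88dV\}.$$

*If $f$ is a polynomial of degree at most two and $T\langle f\rangle_1\le V$, then also $\nu\ge\frac12e^{-88dV}$.*

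The exponent is $dV$ rather than $d$. Thus an accurate convex class, whatever its shape, produces unusually small errors about as often as a subspace of small codimension does.

### 2.4 Comments

Take $\varepsilon=1$, $\delta=n^{-2}$ and $2\log n\le d\le n^{0.9}$, with $n$ large. Then $k\asymp1$, and the minimax rates are as follows.

| Mechanism | Excess risk |
|---|---|
| Secret convex or affine set in $\mathbb R^d$ | $1/d$ |
| Secret affine set, spare directions allowed | $(\log n)/n$ |
| Secret convex set, spare directions allowed | $\sqrt{\log n}/n$ |
| Unrestricted | $d(\log n)/n^2$ |

In general, all three rates in Theorem 4 have order $A$ when $d\gtrsim N$. For $d\le N$ we have $k/(dA)\ge(N/d)^2/\Lambda$, so their ratios to $A$ diverge as $N/d\to\infty$.

## 3 Privacy

### 3.1 Main Results

In this section Assumption 3 holds and $\delta\ge e^{-d}$. Hence $16\le L=\log(1/\delta)\le d$.

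**Theorem 9 (Optimal Convex Classes).** *There are random sets of the following kinds for which Algorithm 1 is $(\varepsilon,\delta)$-private and has the stated risk, for every loss satisfying Assumption 2:*

*(i) an affine subspace of $\mathbb R^d$, with $\mathcal E\lesssim A+k/d$;*

*(ii) an affine subspace of $\mathbb R^{\max\{d,\lceil N\rceil\}}$, with $\mathcal E\lesssim A+\sqrt{AL/d}$;*

*(iii) a convex subset of $\mathbb R^{d+1}$, with $\mathcal E\lesssim A+\sqrt{Ak/d}$.*

By (iii) and Theorem 4, one spare direction is as useful as infinitely many.

**Theorem 10 (Optimal Unions).** *For the linear loss and $N\ge d$, there is a random union of at most $N^{O(L)}$ affine subspaces of $\mathbb R^d$ for which Algorithm 1 is $(\varepsilon,\delta)$-private and $\mathcal E\lesssim A$.*

### 3.2 Perturbation Mechanism

For sufficiently large constants $C_1$ and $C_2$, chosen in that order, let

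$$j=\Big\lceil\frac{2L}{\Lambda+7}\Big\rceil,\qquad r=\frac{C_1\sqrt L}{N},\qquad\tau=C_2\Big(1+\frac dN\Big).$$

Then $j\asymp k$ and $j\le L/2\le d/2$. Draw a standard Gaussian matrix $G\in\mathbb R^{d\times j}$ and an independent $\xi\sim\mathcal N(0,\tau^2I_j)$. For a fixed $\gamma\ge0$, put

$$K_\gamma=\{(w,s)\in\mathbb R^d\times\mathbb R:\ |G^\top w-\xi|\le\gamma s-\gamma^2r\}. \tag{5}$$

The objective on this set is $J(w,\mathcal D)+s^2/2$. For $\gamma>0$, (5) is a single second-order cone constraint. For $\gamma=0$ the minimizer has $s=0$, so we are minimizing over the affine subspace $\{G^\top w=\xi\}$ of $\mathbb R^d$.

### 3.3 Error Analysis

Define $Y(\mu)=\gamma^2(|\mu|-r)_+\,\mu/|\mu|$, with $Y(0)=0$.

**Lemma 11 (Density).** *Almost surely, there is a unique multiplier $\mu\in\mathbb R^j$ such that the minimizer $(w,s)$ over $K_\gamma$ satisfies*

$$\nabla J(w,\mathcal D)=-G\mu,\qquad\xi=G^\top w-Y(\mu),\qquad s=\gamma\max\{r,|\mu|\}. \tag{6}$$

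*Let $G_\perp=G(I-\mu\mu^\top/|\mu|^2)$ and $H=\nabla^2J(w,\mathcal D)$. With respect to a measure that does not depend on $\mathcal D$, the triple $(\mu,G_\perp,w)$ has density*

$$p_{\mathcal D}=\exp\Big(-\frac{\|G\|_F^2}2-\frac{|\xi|^2}{2\tau^2}\Big)\det H\ \det\big(G^\top H^{-1}G+\nabla Y(\mu)\big). \tag{7}$$

*In (7), $G=G_\perp-\nabla J(w,\mathcal D)\mu^\top/|\mu|^2$, and $\xi$ is given by (6).*

Fix neighbors $\mathcal D,\mathcal D'$ whose differing records have covariates $x,x'$.

**Lemma 12 (Good Event).** *There is a universal $C$ such that, under $\mathcal D$ and with probability at least $1-\delta$,*

$$\|G\|\le C\sqrt d,\qquad\sigma_{\min}(G)\ge1/C,\qquad\max\{|G^\top x|,|G^\top x'|,|\xi|/\tau\}\le C\sqrt L,\qquad|\mu|>r.$$

**Lemma 13 (Density Ratio).** *If $N\ge C_0$ for a sufficiently large $C_0=C_0(\beta)$, then $p_{\mathcal D}\le e^\varepsilon p_{\mathcal D'}$ on the event of Lemma 12.*

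## 4 Discussion

In a fixed finite-dimensional, nondegenerate feature space, Theorem 5 shows that no sketch makes the exact minimizer both private and consistent in the worst case. The obstacle is convexity, so replacing the Gaussian sketch of [Ma24] by another sketch cannot remove it.

Our lower bounds concern the regularized empirical risk of the whole released minimizer. They do not cover the release of a few predictions, or the risk after post-processing such as discarding spare coordinates. They also do not rule out optimal population rates when the sampling error dominates. For $\delta<e^{-d}$ the lower bounds remain valid, but we do not claim that the three rates are sharp there.

## 5 Proofs

We repeatedly use the area formula: an injective Lipschitz map $P$ on a measurable set $S\subset\mathbb R^d$ satisfies $\operatorname{vol}P(S)=\int_S|\det\nabla P|$. Derivatives of Lipschitz maps are understood almost everywhere. For $u$ with Lipschitz gradient, the divergence theorem gives

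$$\frac{\mathrm d}{\mathrm dt}\langle u\rangle_t=\frac td\cdot\frac1{\operatorname{vol}B_t}\int_{B_t}\Delta u. \tag{8}$$

### 5.1 Utility Proofs Related to Section 2

#### 5.1.1 Proofs Related to Section 2.3

*Proof of Lemma 7.* Suppose $\theta,\theta'\in B_{1/2}$ are within distance $1/(2n)$. They are the means of neighboring datasets: take $n$ copies of $(\theta,1)$ and replace one by $(\theta+n(\theta'-\theta),1)$. Chaining along a segment gives, for all $\theta,\theta'\in B_{1/2}$,

$$\mathbb P[M(\theta)\in S]\le e^{1+2N|\theta-\theta'|}\big(\mathbb P[M(\theta')\in S]+\delta/\varepsilon\big). \tag{9}$$

Now let $\theta$ be uniform on $B_{1/4}$, and let $\zeta$ be independent and uniform on $B_b$. Put $S_\zeta=\{z:|z|\le\rho,\ \langle z,\zeta\rangle\ge0\}$.

Condition on $\theta$ and $K$. The event $\langle M(\theta)-\theta,\zeta\rangle\ge0$ has probability at least $1/2$. By symmetry and Chebyshev's inequality, the event $\langle\theta,\zeta\rangle<-b/(2\sqrt d)$ has probability at most $1/8$. Outside the latter event,

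$$|\theta-\zeta|^2\le\frac1{16}+\frac b{\sqrt d}+b^2\le\frac1{16}+\frac1{8d}+3b^2=:R^2.$$

Using (9) conditionally on $(\theta,\zeta)$, we obtain

$$\begin{aligned}\tfrac38q(\rho)&\le\mathbb P[M(\theta)\in\theta+S_\zeta,\ |\theta-\zeta|\le R]\\&\le e^{1+2Nb}\big(\mathbb P[M(\theta-\zeta)\in\theta+S_\zeta,\ |\theta-\zeta|\le R]+\delta/\varepsilon\big).\end{aligned}$$

Substitute $\theta'=\theta-\zeta$. The last probability is at most

$$(4R)^d\,\mathbb P[M(\theta')-\theta'-\zeta\in S_\zeta],$$

where $\theta'$ is now uniform on $B_R$ and independent of $\zeta$. Also $(4R)^d\le e^{1+24db^2}$.

Fix $p=M(\theta')-\theta'$ and let $t=b^2/(b^2+\rho^2)$. If $p-\zeta\in S_\zeta$, then

$$|\zeta-tp|^2=|(1-t)\zeta-t(p-\zeta)|^2\le(1-t)^2b^2+t^2\rho^2=\frac{b^2\rho^2}{b^2+\rho^2}.$$

This has probability at most $(1+b^2/\rho^2)^{-d/2}$. Since $8e^2/3<20$, (3) follows.

For (4), take $b=\sqrt{AL/d}/32$. Then $2Nb+24db^2\le L'/10$ and $\delta/\varepsilon\le\sqrt\delta\le e^{-L'/2}$. Since $L'\le16L\le16d$,

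$$b^2/\rho_0^2=16e^{16}L/d\ge(L'/d)e^{L'/d}\ge e^{L'/d}-1.$$

Thus $q(\rho_0)\le40e^{-2L'/5}\le\frac14e^{-L'/16}$, using $L'\ge16$. By (2), $\mathcal E\ge\frac12\rho_0^2(1-q(\rho_0))\ge\frac38\rho_0^2$. □

*Proof of Lemma 8.* Let $P=(I+T\nabla f)^{-1}$ be the minimizing map in the definition of $u$. The envelope $u$ is convex with 1-Lipschitz gradient [Mor65], and

$$\nabla u(\theta)=\theta-P(\theta)=T\nabla f(P(\theta)),\qquad|\nabla u|^2\le2u.$$

The map $P$ is injective and its inverse is $(1+T)$-Lipschitz. Hence the eigenvalues of $\nabla^2u=I-\nabla P$ lie in $[0,T/(1+T)]$.

*(i) A set on which $u$ and $\Delta u$ are small.* Put $a=(1/16-2V)^{1/2}$, so that $a(1-a)\ge1/7$. The function $t\mapsto\langle u\rangle_t$ is nonnegative, convex and nondecreasing. Therefore $u(0)$ and the average of $u$ on $B_a$ are at most $V$, and the derivative of $\langle u\rangle_t$ at $a$ is at most $V/(1-a)$.

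By (8), the average of $\Delta u$ on $B_a$ is at most $7dV$. Markov's inequality shows that

$$S=\{\theta\in B_a:\ u(\theta)\le4V,\ \Delta u(\theta)\le28dV\}$$

occupies at least half of $B_a$. Consequently,

$$\frac{\operatorname{vol}S}{\operatorname{vol}B_{1/4}}\ge\tfrac12(1-32V)^{d/2}\ge\tfrac12\,2^{-32dV}. \tag{10}$$

*(ii) Its image.* On $P(S)$ we have $|\nabla f|\le\sqrt{8V}/T$. Convexity gives $-\langle\theta,\nabla u(\theta)\rangle\le u(0)-u(\theta)$. Hence, for $\theta\in S$,

$$|P(\theta)|^2=|\theta|^2-2\langle\theta,\nabla u(\theta)\rangle+|\nabla u(\theta)|^2\le a^2+2u(0)\le1/16.$$

It follows that $\nu\ge\operatorname{vol}P(S)/\operatorname{vol}B_{1/4}$.

*(iii) The Jacobian.* For $0\le\sigma\le T/(1+T)$, concavity and $T\ge1$ give $\log(1-\sigma)\ge-2\sigma\log(1+T)$. Thus, on $S$,

$$\det\nabla P\ge(1+T)^{-56dV},\qquad\det\nabla P\ge1-\Delta u\ge1-28dV.$$

The area formula and (10) prove the first assertion.

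If $f$ is quadratic, then $\langle f\rangle_1=f(0)+\Delta f/(2d)$. Therefore $\det\nabla P=\det(I+T\nabla^2f)^{-1}\ge e^{-T\Delta f}\ge e^{-2dV}$, which proves the second. □

#### 5.1.2 Proofs of the Main Results

*Proof of Theorem 4.* Lemma 7 gives $\mathcal E\gtrsim A$ in every case. Let $f=\frac12\operatorname{dist}(\cdot,K)^2$, so that $\mathbb E\langle f\rangle_1\le\mathcal E$. For a small universal $c\le1/176$, set

$$V=ck/d,\qquad T=\max\{1,\sqrt{8V}/\rho_0\},$$

and define $u$ as in Lemma 8. Since $V/A\le2\max\{1,N^2/d^2\}$, we have $\log(1+T)\le C\Lambda$ with $C$ independent of $c$.

Suppose $\mathbb P[\langle u\rangle_1\le V]\ge1/2$. Lemma 8 then gives

$$q(\rho_0)\ge\tfrac14\max\{e^{-88cCk\Lambda},\ 1-88ck\}.$$

If $k=1$, this is at least $1/8$. If $k\ge2$, then $k\Lambda\le2L$, and it exceeds $\frac14e^{-L/16}$ when $c$ is small. Both conclusions contradict (4). Therefore

$$\mathbb E\langle u\rangle_1\ge V/2. \tag{11}$$

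*Part (i).* Taking $p=\Pi_K\theta$ in the definition of $u$ gives $u\le f$. So (11) yields $\mathcal E\gtrsim k/d$.

If $\delta=0$, then (3) gives $q(1/T)=O(T^{-d})$ as $T\to\infty$ with $n,d$ fixed. If $\mathbb P[\langle f\rangle_1\le1/176]\ge1/2$, Lemma 8 would give $q(1/T)\ge\frac14(1+T)^{-d/2}$ for every $T\ge1$. This is impossible, so $\mathcal E\ge1/352$.

*Part (iii).* Taking $p=\theta$ gives $u\le Tf$. By (11),

$$\mathcal E\ge\frac V{2T}\gtrsim\min\{k/d,\sqrt{Ak/d}\}.$$

If $k/d\ge A$, the minimum is $\sqrt{Ak/d}$. Otherwise $\sqrt{Ak/d}\le A\lesssim\mathcal E$.

*Part (ii).* Now $f$ is quadratic. Take $V=cL/d$ and define $T$ from $V$ as before. If $\mathbb P[T\langle f\rangle_1\le V]\ge1/2$, the last assertion of Lemma 8 gives $q(\rho_0)\ge\frac14e^{-88cL}$. For small $c$ this contradicts (4). Hence $\mathcal E\ge V/(2T)$, and we conclude as in part (iii). □

*Proof of Theorem 5.* Apply $(\Sigma+\lambda I)^{1/2}$ to the predictor and the feasible set, and call the resulting set $K$. The output becomes $\Pi_K\theta(y)$, where

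$$\theta(y)=(\Sigma+\lambda I)^{-1/2}\frac1n\sum_i y_i\phi_i.$$

Its excess risk is $2f(\theta(y))$, with $f=\frac12\operatorname{dist}(\cdot,K)^2$ on $\mathcal H$. Also $X_0=\max_y|\theta(y)|^2$.

*Part (i).* The labels $y_i=\langle\phi_i,v\rangle$ with $|v|\le1$ realize every $\theta$ in the ball of radius $R=\lambda_h/\sqrt{\lambda_h+\lambda}$. Interior points are realized by labels in $(-1,1)$.

Fix $i$ with $\phi_i\ne0$. Varying $y_i$ moves an interior point $\theta$ along an open segment in a fixed direction. The law of $\Pi_K\theta$ has at most countably many atoms. So for all but countably many $\theta'$ on this segment,

$$\mathbb P[\theta'\in K]=\mathbb P[\Pi_K\theta'=\theta']\le e^\varepsilon\mathbb P[\Pi_K\theta=\theta']+\delta=\delta.$$

Each open chord in this direction is covered by countably many such segments. By Fubini's theorem, the bound holds almost everywhere in the ball.

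Outside $K$, the projection is constant along the normal ray. Thus $\nabla^2f=I-\nabla\Pi_K$ has an eigenvalue $1$, and $\Delta f\ge1$. It follows that $\mathbb E\Delta f\ge1-\delta$ almost everywhere in the ball. Integrating (8) in dimension $h$ gives $X\ge2\mathbb E\langle f\rangle_R\ge(1-\delta)R^2/h$.

*Part (ii).* Assume $X_0>0$, and choose $\theta^\circ=\theta(y^\circ)$ with $|\theta^\circ|^2=X_0$. Write $\langle\theta(y),\theta^\circ\rangle=\sum_i b_iy_i$. Then $\sum_i|b_i|\ge X_0$. Convexity and nonnegativity give

$$|\langle\theta-\Pi_K\theta,\theta^\circ\rangle|=|\langle\nabla f(\theta),\theta^\circ\rangle|\le2f(\theta+\theta^\circ/2)+2f(\theta-\theta^\circ/2).$$

For $y\in[-\frac12,\frac12]^n$, both $y\pm y^\circ/2$ are admissible. Hence the private statistic $Z=\langle\Pi_K\theta(y),\theta^\circ\rangle$ estimates $\sum_i b_iy_i$ with mean absolute error at most $2X$.

Let $t=\min\{n,\lfloor1/\varepsilon\rfloor\}$, and let $g\ge tX_0/n$ be the sum of the $t$ largest $|b_i|$. Put $y_i=\operatorname{sign}(b_i)/2$ on those indices and $y_i=0$ elsewhere. The targets at $y$ and $-y$ are $g/2$ and $-g/2$. Markov's inequality and group privacy, applied to $\{Z>0\}$, give

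$$1-4X/g\le e\,(4X/g+1/6).$$

Thus $X\ge g/30$. Finally, $t/n\ge\frac12\min\{1,1/(n\varepsilon)\}$. □

*Proof of Theorem 6.* Write $K=\bigcup_iK_i$ and $f_i=\frac12\operatorname{dist}(\cdot,K_i)^2$. Set

$$t=4\sqrt{\mathcal E},\qquad T=\frac1{4dt}\ge4,\qquad a=\frac14-t,\qquad\kappa=\frac{\log(16m)}{\log T}.$$

Then $\operatorname{vol}B_a\ge\frac34\operatorname{vol}B_{1/4}$. By two applications of Markov's inequality, with probability at least $1/2$ we have $\operatorname{dist}(\theta,K)\le t$ on at least three quarters of $B_a$. Fix such a $K$.

For $s>0$, the map $P_{i,s}=I+(s-1)\nabla f_i$ multiplies the distance to $K_i$ by $s$ and is injective. The eigenvalues $\sigma$ of $\nabla^2f_i$ lie in $[0,1]$, where $1+(s-1)\sigma\ge s^\sigma$. Therefore

$$\det\nabla P_{i,s}\ge s^{\Delta f_i}. \tag{12}$$

We first expand. The map $P_{i,T}$ sends $\{\theta\in B_a:\operatorname{dist}(\theta,K_i)\le t\}$ into $B_{(1+1/d)/4}$, whose volume is at most $4\operatorname{vol}B_a$. By (12), the part of this set where $\Delta f_i>\kappa$ has volume at most $4T^{-\kappa}\operatorname{vol}B_a=\operatorname{vol}B_a/(4m)$.

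Let $i(\theta)$ index the nearest piece. Summing over pieces, we find a set $S$ occupying at least half of $B_a$ on which $\operatorname{dist}(\theta,K)\le t$ and $\Delta f_{i(\theta)}(\theta)\le\kappa$.

We next contract. Put $\eta=\rho_0/t$, which is less than $1$ by (4), and map $\theta\in S$ to $P_{i(\theta),\eta}(\theta)$. A point strictly between $\theta$ and its nearest point $p\in K$ has $p$ as its unique nearest point. So the image determines $p$ and then $\theta$, and the map is injective on all of $S$. Its image lies in $B_{1/4}$ and within distance $\rho_0$ of $K$. By (12),

$$q(\rho_0)\ge\tfrac12\cdot\tfrac12\cdot\tfrac34\,\eta^\kappa.$$

Comparison with (4) gives $\kappa\log(t/\rho_0)\ge L'/16-\log(4/3)\ge L/32$. Since $\log T\asymp\log(1/(d^2\mathcal E))$ and $\log(t/\rho_0)\lesssim\log(e+\mathcal E/A)$, the first claim follows.

For the second, $\mathcal E\le C_*A$ and $N\ge d^3$ imply $d^2\mathcal E\le C_*N^{-2/3}$. Substitute this in the first claim and take $N$ large. □

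### 5.2 Privacy Proofs Related to Section 3

We use the standard estimates

$$\mathbb P[\chi_j\ge\sqrt j+t]\le e^{-t^2/2},\qquad\mathbb P[\chi_j\le t\sqrt j]\le(\sqrt e\,t)^j, \tag{13}$$

and $\mathbb P[\|G\|\ge\sqrt d+\sqrt j+t]\le e^{-t^2/2}$ [DS01]. We also use that each diagonal entry of $(G^\top G)^{-1}$ is distributed as $\chi_{d-j+1}^{-2}$.

Let $w^*$ be the unconstrained minimizer of $J=J(\cdot,\mathcal D)$. Assumption 2 gives $|w^*|\le1$ and $I\preceq\nabla^2J\preceq(1+\beta)I$.

#### 5.2.1 Proofs Related to Section 3.3

*Proof of Lemma 11.* For $\gamma=0$, (6) is the Lagrange condition. For $\gamma>0$, eliminating $s$ leaves $J(w)+\psi(G^\top w-\xi)$, where $\psi(z)=\frac12(\gamma r+|z|/\gamma)^2$. We have $\mu\in\partial\psi(z)$ exactly when $z=Y(\mu)$, which gives (6).

Fix $G$ of full rank, and let $J^*$ be the convex conjugate of $J$. By (6), $-\xi$ is the gradient at $\mu$ of

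$$J^*(-G\mu)+\tfrac12\gamma^2(|\mu|-r)_+^2.$$

This function is strongly convex with Lipschitz gradient. Thus $\mu\mapsto\xi$ is a bi-Lipschitz bijection, with absolute Jacobian $\det(G^\top H^{-1}G+\nabla Y)$. Change variables from $(G,\xi)$ to $(G,\mu)$.

Next fix $\mu\ne0$ and put $\omega=\mu/|\mu|$. Decompose orthogonally $G=G_\perp+g\omega^\top$. By (6), $g=-\nabla J(w)/|\mu|$, so $\mathrm dg=|\mu|^{-d}\det H\,\mathrm dw$. Absorbing $|\mu|^{-d}$ and the Gaussian normalization into the reference measure yields (7). □

*Proof of Lemma 12.* Since $j\le L\le d$, each of the four upper bounds on $\|G\|$, $|G^\top x|$, $|G^\top x'|$ and $|\xi|$ fails with probability at most $\delta/6$ for large $C$.

Next, $\sigma_{\min}(G)^{-2}\le\operatorname{tr}(G^\top G)^{-1}$ and $d-j+1\ge\max\{j,d/2\}$. A union bound and (13) give, for large $C$,

$$\mathbb P[\sigma_{\min}(G)<1/C]\le d(\sqrt e/C)^{d/2}\le e^{-d}/6\le\delta/6.$$

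Finally, $\xi-G^\top w^*\sim\mathcal N(0,(\tau^2+|w^*|^2)I_j)$. By (13), except with probability $\delta/6$,

$$|\xi-G^\top w^*|\ge\frac{\tau\sqrt j\,e^{-L/j}}{6\sqrt e}.$$

Suppose all six bounds hold and $|\mu|\le r$. Then $Y(\mu)=0$ and $|w-w^*|\le|\nabla J(w)|\le\|G\|r$. Hence $|\xi-G^\top w^*|\le C^2dr$, which forces

$$\tau\lesssim C_1\frac dN\sqrt{L/j}\,e^{L/j}\le C_1\frac dNe^{2L/j}\le C_1\frac dNe^{\Lambda+7}\lesssim C_1\Big(1+\frac dN\Big).$$

This is false when $C_2/C_1$ is large. □

*Proof of Lemma 13.* Fix the triple $(\mu,G_\perp,w)$, and use primes for quantities computed from $\mathcal D'$. Put

$$v=\nabla J(w,\mathcal D')-\nabla J(w,\mathcal D),\qquad\omega=\frac\mu{|\mu|},\qquad\eta=\frac2{n|\mu|}\le\frac{2\varepsilon}{C_1\sqrt L}.$$

The vector $v$ is a combination of $x$ and $x'$ with coefficients at most $1/n$ in absolute value. Moreover,

$$G'=G-v\omega^\top/|\mu|,\qquad\xi'=\xi-\langle v,w\rangle\omega/|\mu|.$$

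*(i) The Gaussian factors.* The bounds on $G^\top x$ and $G^\top x'$ give

$$\tfrac12(\|G'\|_F^2-\|G\|_F^2)\le C\eta\sqrt L+\eta^2/2\lesssim\varepsilon/C_1.$$

Since $|w|\le1+\|G\||\mu|$ and $\tau\ge\max\{1,C_2d/N\}$,

$$\frac{|\xi'-\xi|}\tau\le\frac{\eta|w|}\tau\le\eta+\frac{2C\varepsilon}{C_2\sqrt d}.$$

Together with $|\xi|\le C\tau\sqrt L$ and $L\le d$, this gives $(|\xi'|^2-|\xi|^2)/(2\tau^2)\lesssim\varepsilon/C_1+\varepsilon/C_2$.

*(ii) The first determinant.* Since $H\preceq H'+\beta xx^\top/n$ and $H'\succeq I$, we have $\det H\le(1+\beta/n)\det H'$.

*(iii) The second determinant.* Write $F(G,H)=G^\top H^{-1}G+\nabla Y$, where $\nabla Y\succeq0$. Let $H''=H+\beta x'x'^\top/n$, so that $H'\preceq H''\preceq(1+\beta/n)H$. The matrix $F(G,H'')$ differs from $F(G,H)$ by rank at most one, and it dominates $F(G,H)/(1+\beta/n)$. Hence

$$\det F(G,H')\ge\det F(G,H'')\ge\frac{\det F(G,H)}{1+\beta/n}.$$

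To replace $G$ by $G'$, stack $H'^{-1/2}G$ above $(\nabla Y)^{1/2}$ to form $Z$. Then $F(G,H')=Z^\top Z$, and the pseudoinverse satisfies $\|Z^+\|\le C\sqrt{1+\beta}$. The corresponding matrix for $G'$ is $Z+z\omega^\top$ with $|z|\le\eta$. Projecting its columns onto the range of $Z$ gives $Z(I+Z^+z\omega^\top)$ and can only decrease its Gram determinant. Thus, for large $C_1$,

$$\det F(G',H')\ge\big(1-C\eta\sqrt{1+\beta}\big)^2\det F(G,H').$$

Combining the three parts, $\log(p_{\mathcal D}/p_{\mathcal D'})\lesssim\varepsilon(1/C_1+1/C_2+1/N)$. This is at most $\varepsilon$ for large $C_0,C_1,C_2$. □

#### 5.2.2 Proofs of the Main Results

*Proof of Theorem 9.* If $A=1$ or $N<C_0$, take $K=\{0\}$, whose excess risk is at most $1/2\lesssim A$. Otherwise $A=dL/N^2$. Lemmas 12 and 13 show that $(\mu,G_\perp,w)$ is $(\varepsilon,\delta)$-private. By (6), the output $(w,s)$ is a fixed function of this triple, so it is private for every $\gamma$.

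*Part (i).* Take $\gamma=0$. By smoothness, the excess risk is at most $(1+\beta)/2$ times the squared distance from $w^*$ to the subspace. That squared distance has expectation

$$\mathbb E\big[(\xi-G^\top w^*)^\top(G^\top G)^{-1}(\xi-G^\top w^*)\big]=\frac{\tau^2j}{d-j-1}+\frac{|w^*|^2j}d\lesssim\frac kd+A.$$

*Part (ii).* Apply part (i) in dimension $d'=\max\{d,\lceil N\rceil\}$. The risk is of order at most $d'L/N^2+L/d'\lesssim A+L/N$, and $L/N=\sqrt{AL/d}$.

*Part (iii).* Take $\gamma^2=\tau\sqrt j/r$. The point $(w^*,\ \gamma r+|G^\top w^*-\xi|/\gamma)$ belongs to $K_\gamma$. Therefore

$$\mathcal E\le\gamma^2r^2+\frac{2j\tau^2}{\gamma^2}=3r\tau\sqrt j\lesssim\frac{\sqrt{kL}}N+\frac{dL}{N^2}=\sqrt{Ak/d}+A.\qquad\square$$

*Proof of Theorem 10.* In this proof let $j=\lceil L\rceil$ and $\sigma=C\sqrt d/N$, with $C$ large. Independently draw a uniformly random $O\in\mathbb R^{d\times j}$ with orthonormal columns, widths $b_i\sim2\sigma\chi_3$, and shifts $U_i$ uniform on $[0,1]$. Start from

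$$K=\{w:\ (O^\top w)_i\in b_i(\mathbb Z+U_i)\text{ for all }i\le j\}.$$

Given $O$ and the widths, the rounding errors are independent and uniform on $[-b_i/2,b_i/2]$. The product of $\chi_3$ and an independent uniform variable on $[-1,1]$ is standard Gaussian. So the output has the law of $\theta+\sigma Og$, where $g\sim\mathcal N(0,I_j)$ is independent of $O$. Its risk is $j\sigma^2/2\lesssim A$.

By rotation invariance, $Og$ has the law of $\sqrt Wg'$. Here $g'\sim\mathcal N(0,I_d)$, and $W$ is independent of $g'$ with the law of $\chi_j^2/(\chi_j^2+\chi_{d-j}^2)$. By (13), $W\gtrsim j/d$ except with probability $\delta/4$.

The mean has sensitivity $2/n$, so Gaussian noise whose variance is at least a sufficiently large multiple of $L/N^2$ makes it $(\varepsilon,\delta/4)$-private [DR14]. Conditioning on $W$ shows that the output is $(\varepsilon,\delta/2)$-private.

Discard all pieces that are not nearest to any point of $B_1$. At most $\prod_i(2+2/b_i)$ remain. This product has expectation at most $(2+N)^j$, because $\mathbb E\chi_3^{-1}<1$. If more than $8(2+N)^j/(\delta A)=N^{O(L)}$ pieces remain, replace $K$ by $\{0\}$.

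The replacement has probability at most $\delta A/8$. It adds at most $A$ to the risk and at most $(1+e)\delta/8<\delta/2$ to the additive privacy parameter. □
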